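\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\dS}{\mathbb S}
\newcommand{\dY}{\mathbb Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\fv}{\mathfrak v}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\algo}[1]{\par\medskip\noindent\fbox{\parbox{.97\textwidth}{#1}}\par\medskip}

\title{Sharp thresholds for detection and localization of change-points in piecewise stationary arbitrarily sparse network-sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

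\begin{document}
\maketitle

\begin{abstract}
We study multiple change points in a sequence of $T$ independent inhomogeneous random graphs on $n$ nodes. Let $\kappa$ be the minimal spacing between changes, $S$ the minimal jump in spectral norm, and $\fv$ the largest variance of a degree. Earlier work determines the critical size of $\kappa S^2$ up to constant or logarithmic factors. We find the exact constants, and they differ for the two tasks. In a long sequence the presence of a change becomes detectable at $\kappa S^2=\fv$, whereas the change points can be counted and localized only from $\kappa S^2=2\fv$ on. Both thresholds are attained in polynomial time, for jumps of any rank, for $T/\kappa$ as large as $e^{o(n)}$, and even when degrees and spacings are both bounded. The localization error is smaller than in the theorem of Bhattacharyya, Chatterjee and Mukherjee by a factor of order $n$, up to a logarithm. The upper bounds rest on a finite sample theorem that finds each sufficiently strong change point, with no assumption on the other change points.
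\end{abstract}

\section{Introduction}

Contact, communication and brain networks are often recorded repeatedly on a fixed set of nodes. A first question about such data is whether the generating mechanism has changed, and when. For scalar observations this question goes back to Page \cite{page}. We treat its offline version for networks, in which the whole sequence is available.

Zhao, Chen and Lin \cite{zcl} approach the problem through graphon estimation. Wang, Yu and Rinaldo \cite{wyr} measure a jump $\Delta$ in Frobenius norm. If $\rho$ is the largest edge probability and $n\rho\ge\log n$, they use two independent copies of the sequence to find the phase transition up to powers of $\log T$. They also localize low rank jumps with error $\rho\log^2T/\norm{\Delta}_F^2$. For the spectral norm, Ghoshdastidar et al.\ \cite{ggcl} determine the two-sample separation rate, and Enikeeva and Klopp \cite{ek} the rate for a single change, in both cases up to logarithmic factors.

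The closest work is that of Bhattacharyya, Chatterjee and Mukherjee \cite{bcm}, who treat multiple changes in very sparse networks by trimmed CUSUM statistics. For a window length $\Lambda$ not exceeding the spacing, and a large $\zeta$, their Theorems 3.4 and 3.6 give detection and localization when
\begin{equation}\label{old}
S\ \ge\ C\Big[\frac{n\rho}{\Lambda}\Big(\zeta+\frac{\log(T/\Lambda)}{\log n}\Big)\Big]^{1/2},
\end{equation}
with an unspecified factor $C$. Their bound on the localization error is at least of order $n\rho/S^2$, and their consistency statements assume that the product of spacing and degree diverges. We replace $C$ by the exact constants, remove the divergence assumption, and reduce the error to $\rho/S^2$ times a logarithm.

\subsection{Problem Description}
Let $\dS_n$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$ and zero diagonal. We observe independent inhomogeneous random graphs with mean adjacency matrices $\cP=(P^{(1)},\dots,P^{(T)})\in\dS_n^T$. The change points $\tau_1<\dots<\tau_K$ are the times $t$ with $P^{(t)}\ne P^{(t+1)}$. Put $\tau_0=0$, $\tau_{K+1}=T$, and
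\[
\ell_k=\tau_k-\tau_{k-1},\qquad h_k=\frac{\ell_k\ell_{k+1}}{\ell_k+\ell_{k+1}},\qquad
\Delta_k=P^{(\tau_k+1)}-P^{(\tau_k)},\qquad S_k=\norm{\Delta_k},
\]
where $\norm\cdot$ is the spectral norm. The noise level is measured by
\[
\fv(P)=\max_i\sum_jP_{ij}(1-P_{ij}),\qquad \fv_k=\fv(P^{(\tau_k)})\vee\fv(P^{(\tau_k+1)}).
\]
For sparse networks, $\fv(P)$ is asymptotically the largest expected degree.

Given an integer $\kappa\ge1$, a number $S>0$, and $0<p\le\rho\le1$ with $p\le1/2$, write $\fv=np(1-p)$ and define
\[
\dY=\big\{\cP:\ \ell_k\ge\kappa,\ S_k\ge S,\ P^{(t)}_{ij}\le\rho,\ \fv(P^{(t)})\le\fv\ \text{ for all }k,t,i,j\big\}.
\]
When $p=\rho$ the last constraint is void, and only the entries are bounded, as in \eqref{old}. Let $\dY_0$ and $\dY_+$ be the parts of $\dY$ with $K=0$ and $K\ge1$. The risk of a test $\Omega$ is
\[
\Pi(\Omega)=\sup_{\cP\in\dY_0}\pr_\cP(\Omega=1)+\sup_{\cP\in\dY_+}\pr_\cP(\Omega=0).
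\]
\emph{Detection} asks for $\Pi(\Omega)\to0$. \emph{Localization} asks for estimates with $\hat K=K$ and all $|\hat\tau_k-\tau_k|$ small, with probability tending to one uniformly over $\dY$.

\subsection{Our results}
The asymptotic upper bounds hold when $n\to\infty$ and
\begin{equation}\label{regU}
\rho=O(p),\qquad \log(T/\kappa)=o(n),\qquad \kappa\ge2\rho\log^5n .
\end{equation}
The last condition is automatic unless the networks are nearly dense. The asymptotic lower bounds hold when $n\to\infty$ and
\begin{equation}\label{regL}
\text{either }\ \kappa\fv\to\infty,\qquad\text{or }\ \kappa\fv\ge2\ \text{ and }\ \rho\ge2p .
\end{equation}
\begin{itemize}
\item If $T/\kappa\to\infty$ and $\kappa\ge3$, the detection threshold is exactly $\kappa S^2=\fv$ (Theorem \ref{detect}).
\item The localization threshold is exactly $\kappa S^2=2\fv$ (Theorem \ref{local}). Below it even $K$ cannot be estimated. Above it all change points are found with error $O(\kappa n^{-1}\log(nT/\kappa))$. Thus for $\fv<\kappa S^2<2\fv$ changes are detectable but not localizable.
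\item For every $n$, $T$ and $\cP$, with probability $1-\delta$, one algorithm makes no false detection and finds every $\tau_k$ with
\[
h_kS_k^2\ \ge\ \fv_k+\eps n\rho+C_\eps\,\rho\log\frac{T}{h_k\delta}.
\]
One more term is needed if $h_k<\rho\log^5n$ (Theorem \ref{main}). The algorithm does not know the spacings, the jumps or the $\fv_k$. The logarithmic term is of the optimal order (Lemma \ref{long}).
\end{itemize}
The condition $h_kS_k^2>\fv_k$ is an analogue of the Kesten--Stigum condition for block models \cite{mns}, but here the mean matrices have no structure. Our algorithms run in polynomial time, with a large exponent that depends on $\eps$. They establish the thresholds and are not meant for practical use. We do not determine the exact constants outside \eqref{regU}. For jumps of high rank, the Frobenius norm results of \cite{wyr} are not comparable with ours.

\subsection{Outline of the paper}
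The algorithms are in \S\ref{methods}. The lower bounds and the main theorems are in \S\ref{theory}. The Appendix proves the finite sample theorem.

\section{Change Point Detection Methods}\label{methods}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and intervals of time consist of integers. The symbols $\norm\cdot_F$, $\langle\cdot,\cdot\rangle$ and $\circ$ denote the Frobenius norm, its inner product and the entrywise product. For vectors, $\norm\cdot$ is the Euclidean norm. The identity matrix is $I$, and $J=\mathbf 1\mathbf 1^\top-I$. The algorithms use $\eps\in(0,1)$, the derived quantities
\[
\eta=\eps/30,\qquad m=\lceil\eta^{-1}\log(2n)\rceil,\qquad r=\lceil2m/\eta\rceil,
\]
and two positive constants $\gamma$ and $B$. These depend only on $\eps$ and are fixed in the Appendix.

\subsection{Network Data and Model}
Throughout, $n,T\ge2$. The adjacency matrices $A^{(1)},\dots,A^{(T)}$, also called snapshots, are symmetric with zero diagonal. The variables $A^{(t)}_{ij}\sim\mathrm{Ber}(P^{(t)}_{ij})$, for $i<j$ and $t\in[T]$, are independent. This is the model of \cite{bcm}. Only one copy of the sequence is observed.

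\subsection{Multiple change-point detection and localization}
Near the threshold, almost all of the two segments adjoining a change are needed to see it. Once a direction correlated with the jump is known, a much shorter window suffices. We therefore learn directions on long blocks and test them on short windows of held-out data. Projection on a direction learned from a separate sample is also used in \cite{ws,wyr}.

\subsubsection{Finding a direction}
Rule (c) below is the main one. Rule (a) serves for bounded $n$, and rule (b) for short segments of dense networks.

\algo{\textbf{Algorithm 1:} Direction Finding\\
\textbf{Input:} Two disjoint blocks of consecutive snapshots, of lengths $\ell$ and $\ell'$; a scale $s>0$.\\
\textbf{Output:} Unit vectors $y,z$.

\smallskip
Put $\omega_t=-1/\ell$ on the first block and $\omega_t=1/\ell'$ on the second. Apply one of the following rules, chosen uniformly at random, and then multiply $z$ by a uniform random sign.
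\begin{itemize}
\item[(a)] Let $y$ and $z$ be independent uniformly chosen coordinate vectors.
\item[(b)] Let $y=z$ be a unit eigenvector of $\sum_t\omega_tA^{(t)}$ for an eigenvalue of largest modulus.
\item[(c)] Draw $\chi_{ij}=\chi_{ji}$ independently and uniformly from $[r]$. For each color $c\in[r]$ put
\[(X_c)_{ij}=r\sum_{t:\ t+\chi_{ij}\equiv c\ (\mathrm{mod}\ r)}\omega_tA^{(t)}_{ij}.\]
Say that $U\subset[r]$ has \emph{level} $j$ if $|U|=r-2m+j$. Put $W_U=I$ at level $0$. At levels $j=1,\dots,m$ put
\[V_U=\frac1{|U|}\sum_{c\in U}X_cW_{U\setminus\{c\}},\qquad W_U=V_U\,\mathbf 1\{\norm{V_U}_F\le n\,80^ms^j\}.\]
Choose uniformly a set $U$ of level between $0$ and $m$, and a column of $W_U$. Let $y$ be this column, normalized. Let $z$ be $\sum_{c\notin U}X_cy$, normalized. (Replace a zero vector by the first coordinate vector.)
\end{itemize}}

Rule (c) adapts color coding \cite{ayz}. That technique was used to count self-avoiding walks in block models by Hopkins and Steurer \cite{hs}, and for delocalized rank one spikes by Ding, Hopkins and Steurer \cite{dhs}. We color observations instead of nodes, and we replace the counting of walks by a growth argument that applies to every jump matrix.

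\subsubsection{Window-based Algorithm}
Fix $\delta\in(0,1/2]$ and a finite nonempty set $\cR\subset(0,1]$ of candidate sparsity levels. For real $w>0$ put
\[N_w=\frac{n|\cR|T}{w\delta},\qquad x_w=B\log N_w .\]
A \emph{window} is a pair $(w,b)$, where $w\in\{1,2,4,\dots\}$, $b$ is a positive multiple of $w$, and $b+2w-1\le T$. It covers the times $(b-w,b+2w-1]$. The mean is constant on these times exactly when
\[\cI(w,b)=[\,b-w+1,\ b+2w-2\,]\]
contains no change point. A \emph{trial} with parameters $(w,b,\rho,s)$ uses fresh randomness and has four steps.
\begin{enumerate}
\item \emph{Perturb.} Independently, with probability $\eta$, replace each $A^{(t)}_{ij}$, $i<j$, by a new $\mathrm{Ber}(\rho/2)$ variable. Call the resulting symmetric matrices $\tilde A^{(t)}$.
\item \emph{Split.} Draw $a,a'$ independently and uniformly from $[\lfloor T/w\rfloor]$. Choose one of two splits with equal probability.
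\begin{itemize}
\item \emph{Time split.} Put $H=J$. The training data are $\tilde A^{(t)}$ on the blocks $(b-w-aw,\,b-w]$ and $(b+2w-1,\,b+2w-1+a'w]$.
\item \emph{Pair split.} Let $H\in\dS_n$ have independent $\mathrm{Ber}(\eta)$ entries above the diagonal. The training data are $(J-H)\circ\tilde A^{(t)}$ on the blocks $(b-aw,b]$ and $(b,b+a'w]$.
\end{itemize}
If a block is not contained in $[T]$, stop without rejecting.
\item \emph{Learn.} Run Algorithm 1 on the training data with scale $s$. Let $Y_{ij}$ be $H_{ij}(y_iz_j+y_jz_i)$, clipped to the interval $[-\rho/(\gamma s),\,\rho/(\gamma s)]$.
\item \emph{Test.} For $e=(i,j,t)$ with $i<j$, $H_{ij}=1$ and $t\in(b-w,b]$, put $Z_e=Y_{ij}(A^{(t+2w-1)}_{ij}-A^{(t)}_{ij})$. Reject if $\sum_eZ_e>(8x_w\sum_eZ_e^2)^{1/2}$.
\end{enumerate}

\algo{\textbf{Algorithm 2:} Window-based Localization\\
\textbf{Input:} $A^{(1)},\dots,A^{(T)}$; $\eps$, $\delta$, $\cR$.\\
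\textbf{Output:} Disjoint intervals; their number $\hat K$; their left endpoints $\hat\tau_1<\dots<\hat\tau_{\hat K}$.
\begin{enumerate}
\item For every window $(w,b)$, every $\rho\in\cR$, and every $s=2^i\sqrt{\rho/w}$ with integer $0\le i\le x_w$, run $\lceil e^{x_w}\rceil$ trials. Flag the window if any of its trials rejects.
\item Go through the flagged windows in order of increasing $w$. Keep $\cI(w,b)$ if it is disjoint from all intervals kept so far.
\end{enumerate}}

Step 2 is a bottom-up aggregation in the manner of Pilliat, Carpentier and Verzelen \cite{pcv}. Since $2^r\le n^{O(\eps^{-2})}$, the number of operations is polynomial in $n|\cR|T/\delta$ for fixed $\eps$.

\subsubsection{A global test}
Many changes that are individually too weak can be detected jointly. For this we sum inner products of independent differences, a statistic of the kind used in \cite{ggcl,wyr}.

\algo{\textbf{Algorithm 3:} Global Detection\\
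\textbf{Input:} $A^{(1)},\dots,A^{(T)}$; $\eps$, $\rho$, and $\kappa\ge3$.\qquad\textbf{Output:} A decision $\Omega\in\{0,1\}$.
\begin{enumerate}
\item Put $g=\lfloor(\kappa+2)/5\rfloor$. For each multiple $b$ of $g$ with $2g\le b\le T-3g+1$, let $\bar A_1,\dots,\bar A_4$ be the averages of the snapshots over $(b-2g,b-g]$, $(b-g,b]$, $(b+g-1,b+2g-1]$ and $(b+2g-1,b+3g-1]$. Put $\Psi_b=\langle\bar A_3-\bar A_2,\,\bar A_4-\bar A_1\rangle$ and $\Psi=\sum_b\Psi_b$.
\item Put $\Omega=1$ if $\Psi>(n\rho/\kappa)(T/\kappa)^{3/4}$, or if Algorithm 2 with $\cR=\{\rho\}$ and $\delta=1/n$ returns an interval. Otherwise put $\Omega=0$.
\end{enumerate}}

\section{Theory}\label{theory}

\subsection{Lower Bound}
Let $\pr_0$ be the law of the data under a fixed sequence. Let $\pr_1,\dots,\pr_N$ be laws, possibly mixtures, whose likelihood ratios $L_i$ with respect to $\pr_0$ depend on disjoint sets of snapshots and satisfy $\E_0L_i^2\le\Gamma$. The $L_i$ are independent under $\pr_0$, so their average $\bar L$ has variance at most $\Gamma/N$. Suppose that an event $E$ has $\pr_0(E)\le\delta_0$, and $\pr_i(E)\ge1-\delta_1$ for all $i\in[N]$. By the Cauchy--Schwarz inequality,
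\begin{equation}\label{mix}
1-\delta_0-\delta_1\le\E_0[(\bar L-1)\mathbf 1_E]\le\sqrt{\delta_0\Gamma/N}.
\end{equation}
The first lemma uses a rank one prior, as do \cite{bcm,wyr}, together with the sharp second moment calculation known from block models and spiked matrices \cite{mns,pwbm}.

\begin{lem}[Second moment bound]\label{chi}
Let $\eps\in(0,1)$, and let $n$ be large in terms of $\eps$. Let $\lambda_t\in[-1,1]$ and $h=\sum_t\lambda_t^2$. Suppose that $hS^2\le(1-\eps)\fv$, and that either $h\fv\ge16/\eps^2$, or $h\fv\ge1$ and $\rho\ge2p$. Let $u$ be uniform on $\{u\in\{\pm1\}^n:|\sum_iu_i|\le n^{2/3}\}$, and put
\[\bar p=(1-\eps/2)p,\qquad D_u=\frac{S}{n-1}(uu^\top-I).\]
Then $\norm{D_u}=S$. For $|\lambda|\le1$, the matrix $\Theta=\bar pJ+\lambda D_u$ has entries in $[0,\rho]$, and $\fv(\Theta)\le\fv$ and $\norm\Theta\ge S$. The likelihood ratio $L$ of the mixture over $u$ of the sequences $(\bar pJ+\lambda_tD_u)_t$, with respect to the constant sequence $\bar pJ$, satisfies $\E_0L^2\le3/\sqrt\eps$.
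\end{lem}

\begin{proof}
The eigenvalues of $uu^\top-I$ are $n-1$ and $-1$, so $\norm{D_u}=S$. We have $S\le np\sqrt{(1-\eps)/(h\fv)}$ and $\sqrt{1-\eps}<1-\eps/2$. Hence $S\le(1-c)(n-1)\bar p$ for some $c=c(\eps)>0$. So the entries of $\Theta$ lie in $[0,2p]$. If $h\fv\ge16/\eps^2$, then $S/(n-1)\le\eps p/2$ and they lie in $[0,p]$.

Every row sum of $D_u$ is $O(Sn^{-1/3})$. Therefore every row sum of $\Theta$ lies between $S$ and $(n-1)p$. The lower bound gives $\norm\Theta\ge S$. The upper bound gives $\fv(\Theta)\le\fv$, because $x(1-x)$ is concave, and increasing on $[0,1/2]$.

Let $u'$ be an independent copy of $u$. Then
\[
\E_0L^2=\E\prod_t\prod_{i<j}\Big(1+\frac{\lambda_t^2(D_u)_{ij}(D_{u'})_{ij}}{\bar p(1-\bar p)}\Big)
\le\E\exp\Big(\frac{\theta\,(u^\top u')^2}{2n}\Big),
\]
where
\[\theta=\frac{nhS^2}{(n-1)^2\bar p(1-\bar p)}\le\frac{n^2}{(n-1)^2}\cdot\frac{1-\eps}{1-\eps/2}\le1-\frac\eps2 .\]
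For large $n$, the last expectation is at most twice its value for unconditioned signs. With $\xi$ standard normal, that value is $\E\cosh^n(\xi\sqrt{\theta/n})\le\E e^{\theta\xi^2/2}\le\sqrt{2/\eps}$.
\end{proof}

\begin{lem}[Lower bound for spacing and accuracy]\label{long}
Let $T\ge4\kappa$, $S\le(n-1)p$ and $\delta\le1/4$, and let $\Lambda\ge0$ be an integer. Suppose that an estimator satisfies $\hat K=K$ and $\max_k|\hat\tau_k-\tau_k|\le\Lambda$ with probability at least $1-\delta$, for every $\cP\in\dY$. Then
\[\min(\kappa,2\Lambda+1)\ \ge\ \frac{p}{2S^2}\log\frac{\lfloor T/(4\kappa)\rfloor}{4\delta}.\]
\end{lem}

\begin{proof}
Put $N=\lfloor T/(4\kappa)\rfloor$, $l=\min(\kappa,2\Lambda+1)$, $\Theta_0=pJ$ and $\Theta_1=(p-S/(n-1))J$. Replacing $\Theta_0$ by $\Theta_1$ in $l$ snapshots gives a likelihood ratio with second moment
\[\Big(1+\frac{S^2}{(n-1)^2p(1-p)}\Big)^{l\,n(n-1)/2}\le e^{2lS^2/p}=:\Gamma .\]
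If $l=\kappa$, let the baseline sequence be constantly $\Theta_0$, and let alternative $i$ equal $\Theta_1$ on $((i-1)\kappa,i\kappa]$. If $l<\kappa$, let the baseline equal $\Theta_1$ on the blocks $(4(i-1)\kappa,(4i-2)\kappa]$, $i\in[N]$, and $\Theta_0$ elsewhere. In this case alternative $i$ extends the $i$th block to the right by $l$ snapshots.

All these sequences lie in $\dY$, and no output is correct for both the baseline and an alternative. Apply \eqref{mix} to the event that the output is incorrect for the baseline. This gives $\Gamma\ge N/(4\delta)$.
\end{proof}

\subsection{Multiple Change Points}
Let $\rho_k$ be the smallest element of $\cR$ that bounds all entries of $P^{(\tau_k)}$ and $P^{(\tau_k+1)}$, if there is one.

\begin{thm}[Finite Sample Result]\label{main}
For every $\eps\in(0,1)$ there are constants $\gamma,B,C$ with the following property. For all $n,T\ge2$, $\delta\in(0,1/2]$, $\cR$ and $\cP\in\dS_n^T$, with probability at least $1-\delta$ the output of Algorithm 2 satisfies both statements below.
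\begin{enumerate}
\item Every returned interval contains a change point.
\item For every $k$ such that $\rho_k$ exists and
\begin{equation}\label{cond}
h_kS_k^2\ \ge\ \fv_k+\eps n\rho_k+C\rho_k\log\frac{|\cR|T}{h_k\delta}+Cn\rho_k\,\mathbf 1\{h_k<\rho_k\log^5n\},
\end{equation}
some returned interval contains $\tau_k$ and no other change point. Its diameter is at most
\begin{equation}\label{rate}
C\,\frac{\rho_k}{S_k^2}\log\frac{n|\cR|TS_k^2}{\rho_k\delta}.
\end{equation}
\end{enumerate}
In particular, if all change points satisfy \eqref{cond}, then $\hat K=K$ and $|\hat\tau_k-\tau_k|$ is at most \eqref{rate} for all $k$.
\end{thm}
\begin{proof}
See Appendix \ref{pfmain}.
\end{proof}

\begin{rem}
Take $\cR=\{\rho\}$ and $\delta=n^{-\zeta}$. Since $h_k\ge\kappa/2$ and $\fv_k\le n\rho$, condition \eqref{cond} holds at every density as soon as
\[\kappa S^2\ge C'n\rho\Big(1+\frac{\zeta\log n+\log(T/\kappa)}{n}\Big).\]
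Up to an absolute constant, this is weaker than \eqref{old}. If $\rho$ is unknown, take $\cR=\{2^{-i}:0\le i\le\log_2(n^2T)\}$. This at most doubles the sparsity level in \eqref{cond} and adds $O(\log\log(nT))$ to the logarithms. The leading term $\fv_k$ is unchanged.
\end{rem}

\begin{rem}
The last term of \eqref{cond} cannot simply be deleted. Let $T=2$, and let $P^{(1)},P^{(2)}$ be the adjacency matrices of two independent uniformly random graphs. Then $\fv_1=0$, and $h_1S_1^2\ge\norm{\Delta_1}_F^2/(2n)\ge n/5$ with high probability. Yet the data have the same law as under the constant mean $J/2$.
\end{rem}

\begin{thm}[Detectability Result]\label{detect}
Let $n\to\infty$, $T/\kappa\to\infty$ and $\kappa\ge3$.
\begin{enumerate}
\item \emph{(Lower bound)} If \eqref{regL} holds and $\limsup\kappa S^2/\fv<1$, then $\liminf\Pi(\Omega)\ge1$ for every sequence of tests.
\item \emph{(Upper bound)} If \eqref{regU} holds and $\liminf\kappa S^2/\fv>1$, then Algorithm 3, with a sufficiently small fixed $\eps$, has $\Pi(\Omega)\to0$.
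\end{enumerate}
\end{thm}

\begin{proof}
1. Fix $\eps$ such that $\kappa S^2\le(1-\eps)\fv$ eventually. The baseline is the constant sequence $\bar pJ$. For $i\le N=\lfloor T/\kappa\rfloor-1$, alternative $i$ is the mixture of Lemma \ref{chi} with $\lambda_t=\mathbf 1\{(i-1)\kappa<t\le i\kappa\}$. It has $h=\kappa$ and is supported on $\dY_+$. By \eqref{mix}, $\Pi(\Omega)\ge1-(3/(N\sqrt\eps))^{1/2}\to1$.

2. Put $F=\sum_k\norm{\Delta_k}_F^2\ge KS^2$. We have $5g-2\le\kappa\le7g$. So the mean changes at most once within the times $(b-2g,b+3g-1]$ spanned by $\Psi_b$. The two factors of $\Psi_b$ are independent. Their means are multiples of that one jump, with coefficients in $[0,1]$, and vanish if there is no jump. Hence $\E\Psi_b\ge0$. For $b=g\lfloor\tau_k/g\rfloor$ both coefficients equal one, so $\E\Psi\ge F$.

The entries of each factor are independent above the diagonal, with variance at most $2\rho/g$. Thus
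\[\Var\Psi_b\le8n^2\rho^2/g^2+8\rho\norm{\Delta}_F^2/g,\]
where $\Delta$ is the jump spanned by $\Psi_b$, or zero. Each $\Psi_b$ shares snapshots with at most eight others, and each change point is spanned at most five times. Therefore
\[\Var\Psi=O\big((T/\kappa)(n\rho/\kappa)^2+\rho F/\kappa\big).\]
On $\dY_0$ we have $\E\Psi=F=0$. Chebyshev's inequality and Theorem \ref{main} bound the type I error by $O((T/\kappa)^{-1/2})+1/n$.

Now let $\cP\in\dY_+$. Fix $R$ with $\frac R{R+1}\liminf\kappa S^2/\fv>1$. By \eqref{regU},
\begin{equation}\label{small}
n\rho=O(\fv)\qquad\text{and}\qquad\rho\log(2nT/\kappa)=o(\fv).
\end{equation}
If some segment is longer than $R\kappa$, an adjoining change point has $h_k\ge\kappa R/(R+1)$. It also has $h_k\ge\kappa/2\ge\rho\log^5n$. It therefore satisfies \eqref{cond} for small $\eps$ and large $n$, and is found with probability at least $1-1/n$. Otherwise $K\ge T/(R\kappa)-1$, so $F\ge c\,(T/\kappa)(n\rho/\kappa)$ for a constant $c>0$. Then Chebyshev's inequality shows that $\Psi$ exceeds its threshold with probability $1-O(\kappa/T)$.
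\end{proof}

\begin{thm}[Localizability Result]\label{local}
Let $n\to\infty$, $\kappa\ge1$ and $T\ge3\kappa$.
\begin{enumerate}
\item \emph{(Lower bound)} If \eqref{regL} holds and $\limsup\kappa S^2/\fv<2$, then
\[\liminf\ \inf_{\hat K}\sup_{\cP\in\dY}\pr_\cP(\hat K\ne K)>0 .\]
The left side is at least $1/2$ if $T/\kappa\to\infty$.
\item \emph{(Upper bound)} Suppose that \eqref{regU} holds and $\liminf\kappa S^2/\fv>2$. Run Algorithm 2 with $\cR=\{\rho\}$, $\delta=1/n$ and a sufficiently small fixed $\eps$. For large $n$ and every $\cP\in\dY$, with probability at least $1-1/n$ we have $\hat K=K$ and, for all $k$,
\[|\hat\tau_k-\tau_k|\le2C\frac{\rho}{S_k^2}\log\frac{nTS_k^2}{\rho}=O\Big(\frac\kappa n\log\frac{nT}\kappa\Big)=o(\kappa).\]
\end{enumerate}
\end{thm}

\begin{proof}
1. Fix $\eps$ such that $\kappa S^2\le2(1-\eps)\fv$ eventually, and put $N=\lfloor T/(3\kappa)\rfloor$. The baseline equals $\bar pJ$ on the blocks $(3(i-1)\kappa,(3i-1)\kappa]$, $i\in[N]$, and zero elsewhere. Alternative $i$ perturbs block $i$ as in Lemma \ref{chi}, with $\lambda_t=-1/2$ on its first half and $\lambda_t=1/2$ on its second half. Thus $h=\kappa/2$. By that lemma all these sequences lie in $\dY$. Each alternative has one more change point than the baseline. By \eqref{mix}, the worst error probability $\delta$ of any $\hat K$ satisfies $1-2\delta\le(3\delta/(N\sqrt\eps))^{1/2}$. Both claims follow.

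2. Since $h_k\ge\kappa/2\ge\rho\log^5n$, \eqref{small} shows that every change point satisfies \eqref{cond}. Apply Theorem \ref{main}. For the order of the bound, note that $S_k^2/\rho\ge cn/\kappa$ for a constant $c>0$, and that $x\mapsto x^{-1}\log(nTx)$ decreases in this range.
\end{proof}

\begin{rem}
If $\kappa\log(nT/\kappa)=o(n)$, all change points are recovered exactly. This includes networks of bounded expected degree whose mean changes at every step. So the divergence of spacing times degree, which \cite{bcm} presents as necessary for consistency, is not needed for signals above the threshold.
\end{rem}

\begin{rem}
Suppose that $\rho=O(p)$, and that the hypotheses of Lemma \ref{long} hold. That lemma shows that $\kappa S^2$ must be at least of order $\rho\log(T/(\kappa\delta))$ once this logarithm is large. Hence the constant $2$ fails when $\log(T/\kappa)$ is a large multiple of $n$. The lemma also shows that \eqref{rate} has the minimax order, up to rounding, when $\delta\le1/n$ and $\kappa S^2/\rho\le n^{O(1)}$. For larger $\delta$ the two bounds may differ by a factor $\log n$.
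\end{rem}

\appendix
\section{Proof of the finite sample result}
We use one result on random matrices, which follows from \cite[Corollary 3.12 and Remark 3.13]{bvh}. There is an absolute constant $C_0$ with the following property. If $G$ is a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal, $|G_{ij}|\le\sigma_*$ and $\max_i\sum_j\E G_{ij}^2\le\sigma^2$, then
\begin{equation}\label{bvh}
\pr\big(\norm G>C_0(\sigma+\sigma_*\sqrt{\log n})\big)\le1/n .
\end{equation}
For a random matrix $W$ we write $\norm W_{L^2}=(\E\norm W_F^2)^{1/2}$.

\subsection{Analysis of Algorithm 1}
The terms in the recursion for $V_U$ are dependent. The next lemma shows that their noise parts are nevertheless almost orthogonal.

\begin{lem}\label{orth}
Let $\Xi_c$, $c\in U$, be independent symmetric matrices with zero diagonal and independent centered entries above the diagonal. Suppose that $\sum_j\E(\Xi_c)_{ij}^2\le\sigma^2$ and $\E(\Xi_c)_{ij}^2\le v$ for all indices. Let $F_c$ be a square integrable matrix function of $(\Xi_{c'})_{c'\ne c}$. Then
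\[\Big\lVert\frac1{|U|}\sum_{c\in U}\Xi_cF_c\Big\rVert_{L^2}^2\le\Big(\frac{\sigma^2}{|U|}+2v\Big)\max_c\norm{F_c}_{L^2}^2 .\]
\end{lem}

\begin{proof}
The matrix $\E\Xi_c^2$ is diagonal with entries at most $\sigma^2$, and $F_c$ is independent of $\Xi_c$. So $\norm{\Xi_cF_c}_{L^2}^2\le\sigma^2\norm{F_c}_{L^2}^2$.

For $c\ne c'$, let $\E'$ denote expectation given all the matrices other than $\Xi_c$ and $\Xi_{c'}$. Under this conditioning, $F_c$ is a function of $\Xi_{c'}$ and $F_{c'}$ is a function of $\Xi_c$. Hence
\[\E'\langle\Xi_cF_c,\Xi_{c'}F_{c'}\rangle=\sum_{i,j,l,a}\E'[(\Xi_c)_{ij}(F_{c'})_{la}]\ \E'[(\Xi_{c'})_{il}(F_c)_{ja}].\]
Bessel's inequality gives $\sum_{i,j}(\E'[(\Xi_c)_{ij}f])^2\le2v\,\E'f^2$ for every $f$, and likewise for $c'$. By Cauchy--Schwarz, the sum above is at most $2v(\E'\norm{F_c}_F^2\,\E'\norm{F_{c'}}_F^2)^{1/2}$. The expectation of this is at most $2v\norm{F_c}_{L^2}\norm{F_{c'}}_{L^2}$. Now expand the square.
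\end{proof}

\begin{prop}\label{dir}
Let the two blocks given to Algorithm 1 follow the model, with constant means $P$ and $Q$ whose entries are at most $\rho$. Put $\Delta=Q-P$, $S=\norm\Delta$, $h=\ell\ell'/(\ell+\ell')$ and $\fv'=\fv(P)\vee\fv(Q)$. Suppose that $n$ is large in terms of $\eta$, that $s\in[S/2,2S]$, and that one of the following holds:
\begin{enumerate}
\item[(i)] $h\ge\frac12\rho\log^5n$ and $hS^2\ge\fv'+15\eta n\rho$;
\item[(ii)] $h\le\rho\log^5n$ and $hS^2\ge64C_0^2n\rho$.
\end{enumerate}
Then $y^\top\Delta z\ge\eta^3S/6$ with probability at least $n^{-C_\eta}$, where $C_\eta$ depends only on $\eta$.
\end{prop}

\begin{proof}
Note that $\sum_t\omega_t^2=1/h$. In case (ii) we use rule (b). Here $n\rho/h\ge n/\log^5n$, so \eqref{bvh} gives, with probability at least $1/2$,
\[\Big\lVert\sum_t\omega_tA^{(t)}-\Delta\Big\rVert\le C_0\big(\sqrt{n\rho/h}+2\sqrt{\log n}\big)\le2C_0\sqrt{n\rho/h}\le S/4 .\]
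Then $|y^\top\Delta y|\ge S/2$, and the random sign is right with probability $1/2$.

In case (i) we use rule (c). Put $M=\Delta/S$ and $\beta=1/(10m)\le\eta/10$. Divide $X_c$ by $S$, and divide $V_U$ and $W_U$ at level $j$ by $S^j$. The truncation thresholds then lie in $[n40^m,n160^m]$. Write $X_c=M_c+\Xi_c$, where $M_c=\E[X_c\mid\chi]$.

\emph{Step 1: the coloring.} We claim that, with probability at least $1/2$ over $\chi$, for all $c,i,j$,
\begin{equation}\label{col}
\norm{M_c-M}\le\beta,\qquad\sum_l\E[(\Xi_c)_{il}^2\mid\chi]\le(1-9\eta)r,\qquad\E[(\Xi_c)_{ij}^2\mid\chi]\le n^{-1/2}.
\end{equation}
Among $\ell$ consecutive times, the number at which a given pair has color $c$ has mean $\ell/r$, and differs from this mean by at most one. So the entries of $M_c-M$ are independent, centered and bounded by $r\rho/(hS)$. By \eqref{bvh} and (i), outside probability $r/n$,
\[\max_c\norm{M_c-M}\le\frac{2C_0r\rho\sqrt n}{hS}\le2C_0r\sqrt{\frac{\rho}{15\eta h}}=O(\log^{-3/2}n).\]
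This is at most $\beta$ for large $n$.

The conditional variances of the entries of $\Xi_c$ are independent across pairs. They lie in $[0,r^2\rho/(hS^2)]$, and $r^2\rho/(hS^2)\le r^2/(15\eta n)\le n^{-1/2}$. Their sum along a row has mean at most $r\fv'/(hS^2)$. By Hoeffding's inequality, outside probability $nr\,e^{-2\eta^2n/r^2}$, all these sums are at most
\[r\,\frac{\fv'+\eta n\rho}{hS^2}\le r\,\frac{1+\eta}{1+15\eta}\le(1-9\eta)r .\]
Here we used $\fv'\le n\rho$ and $\eta\le1/30$. This proves the claim. From now on fix $\chi$ satisfying \eqref{col}. The matrices $X_c$ are then independent, and $W_U$ depends only on those with $c\in U$.

\emph{Step 2: the noise contracts.} Let $a_j$ and $b_j$ be the maxima of $\norm{W_U}_{L^2}$ and $\norm{MW_U}_{L^2}$ over the sets of level $j$. Thus $a_0=\sqrt n$ and $b_j\le a_j$. Every set in the recursion has $|U|\ge(1-\eta)r$. So the factor in Lemma \ref{orth} is at most
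\[\frac{1-9\eta}{1-\eta}+2n^{-1/2}\le1-7\eta\le(1-3\eta)^2 .\]
Write $X_c=M+(M_c-M)+\Xi_c$. For $U$ of level $j+1$ we obtain
\begin{equation}\label{rec}
\norm{W_U}_{L^2}\le\norm{V_U}_{L^2}\le b_j+\beta a_j+(1-3\eta)a_j\le b_j+(1-2\eta)a_j .
\end{equation}
In particular $\norm{V_U}_{L^2}\le2^m\sqrt n$ at every level.

\emph{Step 3: the mean does not contract.} Truncation has little effect on the mean:
\[\norm{\E W_U-\E V_U}\le\frac{\E\norm{V_U}_F^2}{n40^m}\le10^{-m}\le\beta .\]
By independence, $\E V_U=|U|^{-1}\sum_{c\in U}M_c\,\E W_{U\setminus\{c\}}$. Let $e_j$ be the maximum of $\norm{\E W_U-M^j}$ over level $j$. Then $e_0=0$ and $e_{j+1}\le(1+\beta)e_j+2\beta$. Hence $e_j\le2((1+\beta)^m-1)<1/2$. Since $M$ is symmetric, $\norm{M^j}=1$. It follows that $a_j\ge1/2$ for all $j\le m$.

\emph{Step 4: the vector $y$.} Suppose that $b_j\le\eta a_j$ for all $j<m$. Then \eqref{rec} gives $a_m\le\sqrt n\,e^{-\eta m}<1/2$, which contradicts Step 3. So some $U$, of level $j<m$, has $\norm{MW_U}_{L^2}>\eta a_j$. Let $E$ be the event that $\norm{MW_U}_F>\frac\eta2\norm{W_U}_F$. Because of the truncation,
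\[\eta^2a_j^2\le\tfrac14\eta^2a_j^2+(n160^m)^2\,\pr(E),\qquad\text{so}\qquad\pr(E)\ge\tfrac3{16}\eta^2(n160^m)^{-2}.\]
On $E$, some normalized column $y$ of $W_U$ has $\norm{My}>\eta/2$. The algorithm picks this $U$ and this column with probability at least $2^{-r}/n$.

\emph{Step 5: the vector $z$.} Condition on $(X_c)_{c\in U}$ and on such a choice of $y$. At least $m$ colors lie outside $U$. Let $z'$ be the average of $X_cy$ over these colors, and let $\zeta$ be its centered part. By \eqref{col},
\[\norm{z'-My-\zeta}\le\beta,\qquad\E\norm\zeta^2\le r/m\le3/\eta,\qquad\E(\zeta^\top My)^2\le2n^{-1/2}\norm{My}^2 .\]
So, with probability at least $1/2$, both $\norm\zeta^2\le12/\eta$ and $|\zeta^\top My|\le\frac\eta8\norm{My}$. In that case $\norm{z'}\le4/\sqrt\eta$, and
\[y^\top Mz'\ge\norm{My}\big(\norm{My}-\eta/10-\eta/8\big)\ge\eta^2/8 .\]
With the positive sign, $y^\top Mz\ge\eta^{5/2}/32\ge\eta^3/6$. Since $m$ and $r$ are $O(\log n)$, the product of all the probabilities above is at least $n^{-C_\eta}$.
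\end{proof}

\subsection{Amplification}
Proposition \ref{dir} gives only a small probability of success, while there may be exponentially many change points. Repeating Algorithm 1 on disjoint subsamples would lose the constant. We repeat it instead on perturbed copies of the same data. The tool is reverse hypercontractivity with a constant that does not depend on the smallest atom, a phenomenon discovered by Mossel, Oleszkiewicz and Sen \cite{mos}. Nagda and Wein \cite{nw} use the Gaussian inequality in a similar way to strengthen tests. We include a short proof of the form we need.

\begin{lem}\label{amp}
Let $(\xi_e,\xi'_e)$ be finitely many independent pairs with values in finite sets. Suppose that the joint law of each pair is at least $\alpha$ times the product of its marginals, where $\alpha\in(0,1)$. Put $q=2/\alpha^2$. If $0\le f\le1$ and $\E f(\xi')\ge\pi>0$, then for every $\delta'>0$,
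\[\pr\big(\E[f(\xi')\mid\xi]<(\delta'\pi)^q\big)\le\delta'.\]
\end{lem}

\begin{proof}
We first show that, for nonnegative functions $F$ and $G$,
\begin{equation}\label{rh}
\E[F(\xi)^qG(\xi')^q]\ge(\E F(\xi))^q(\E G(\xi'))^q .
\end{equation}
By integrating out one pair at a time, it suffices to treat a single pair. By homogeneity we may assume $\E F=\E G=1$. Put $u=F(\xi)-1$, $v=G(\xi')-1$ and $\phi(x)=(1+x)^q-1-qx\ge0$. The function
\[\phi(x)/x^2=q(q-1)\int_0^1(1-t)(1+tx)^{q-2}\,dt\]
is nondecreasing on $[-1,\infty)$. Its values at $-1$ and $0$ show that $\phi(x)\ge qx^2/2$ on $[-1,0]$ and $\phi(x)\ge q^2x^2/4$ on $[0,\infty)$. If $uv<0$, it follows that $\phi(u)+\phi(v)\ge q\sqrt{q/2}\,|uv|=q|uv|/\alpha$. Hence, in all cases, Bernoulli's inequality gives
\[(FG)^q\ge1+qu+qv+quv\ge1+qu+qv-\alpha(\phi(u)+\phi(v)).\]
Put $\Phi=\E\phi(u)+\E\phi(v)$. Under any coupling of the two marginals, $\E(FG)^q\ge1-\alpha\Phi$. Under the product coupling, $\E(FG)^q=(1+\E\phi(u))(1+\E\phi(v))\ge1+\Phi$. The true law is a mixture of the product coupling, with weight $\alpha$, and another coupling. So $\E(FG)^q\ge1+\alpha^2\Phi\ge1$, which proves \eqref{rh}.

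Now let $F$ be the indicator of the event in the statement, and let $G=f^{1/q}\ge f$. Then \eqref{rh} yields $(\E F)^q\pi^q\le\E[F(\xi)f(\xi')]\le(\delta'\pi)^q$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}
All constants depend only on $\eps$. They are chosen in this order: a large $n_0$; then $\gamma=\min(\eta^4/12,1/n_0)$ and $C_1=1536/\gamma^2$; then $C_2$ in Step 3; then a large $B\ge3$; and finally a large $C$. Note that $N_w\ge4$ for $w\le T$.

In any trial, the entries used in the test are not used for training. Condition on the trial's own randomness and on all untested entries. Then $H,y,z,Y$ are fixed, and the tested entries are independent with their original laws. Steps 1 and 5 use this conditioning.

\emph{Step 1: windows without a change.} If $\cI(w,b)$ contains no change point, the $Z_e$ are independent and symmetric. Hoeffding's inequality, applied given their absolute values, shows that a trial rejects with probability at most $e^{-4x_w}$. So the window is flagged with probability at most
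\[|\cR|(x_w+1)\cdot2e^{x_w}\cdot e^{-4x_w}\le N_w^{-3}.\]

\emph{Step 2: a window for $\tau_k$.} Fix $k$ satisfying \eqref{cond}, and write $h,S,\Delta,\rho$ for $h_k,S_k,\Delta_k,\rho_k$. Let $w\ge1$ be the smallest power of two with
\begin{equation}\label{scale}
wS^2\ge C_1\rho\,x_w .
\end{equation}
At the real number $\eta h/6$ in place of $w$, this inequality reads
\[hS^2\ge\frac{6C_1B}{\eta}\,\rho\Big(\log\frac{6n}\eta+\log\frac{|\cR|T}{h\delta}\Big).\]
It follows from \eqref{cond} for large $C$. Indeed, $(6C_1B/\eta)\log(6n/\eta)-\eps n$ is bounded above, and the second logarithm is at least $\log2$. By monotonicity, $w=1$ or $w\le\eta h/3$. So we are in one of two cases:
\[\text{(A)}\quad 3w\le\eta h,\qquad\qquad\text{(B)}\quad w=1\ \text{ and }\ h<3/\eta .\]
Put $b=w\lfloor\tau_k/w\rfloor$, so that $b\le\tau_k\le b+w-1$. Since $h\le\min(\ell_k,\ell_{k+1})$, in both cases $(w,b)$ is a window whose times lie in $(\tau_{k-1},\tau_{k+1}]$. Moreover,
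\begin{equation}\label{sep}
6(w-1)<\min(\ell_k,\ell_{k+1}).
\end{equation}
If $w=1$, then $wS^2/\rho\le n^2$. If $w>1$, minimality gives $wS^2/\rho<2C_1x_{w/2}\le4C_1x_w$. For large $B$, both bounds are at most $4^{x_w}$. Also $wS^2/\rho\ge1$. Hence one of the scales in Algorithm 2 satisfies $S/2<s\le S$. We consider the trials with parameters $(w,b,\rho,s)$.

\emph{Step 3: one trial.} We single out one choice of split and blocks. In case (A) it is the time split, with the longest blocks that fit in $(\tau_{k-1},\tau_{k+1}]$. Their lengths are at least $\ell_k-3w\ge(1-\eta)\ell_k$ and $\ell_{k+1}-3w\ge(1-\eta)\ell_{k+1}$. In case (B) it is the pair split with $a=\ell_k$ and $a'=\ell_{k+1}$. A trial makes this choice with probability at least $\frac12(w/T)^2$. Call the trial \emph{good} if it makes this choice and
\[y^\top(H\circ\Delta)z\ge\gamma S .\]
We claim that a trial is good with probability at least $N_w^{-C_2}$.

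Suppose first that $n<n_0$. Some entry of $\Delta$ has modulus at least $S/n\ge\gamma S$. With probability at least $\eta/(6n^2)$, this entry is retained by $H$ and is selected by rule (a) with the right sign. The claim follows.

Now let $n\ge n_0$. In case (A), the jump of the training data is $\Delta'=(1-\eta)\Delta$. In case (B), put $G=H\circ\Delta-\eta\Delta$. By \eqref{bvh}, $\norm G\le2C_0\rho\sqrt n$ with probability at least $1/2$. By \eqref{cond} and $h<3/\eta$,
\[
\frac{n\rho^2}{S^2}=\rho h\cdot\frac{n\rho}{hS^2}\le
\begin{cases}9/(\eps\eta^2\log^5n)&\text{if }h\ge\rho\log^5n,\\ 3/(\eta C)&\text{otherwise.}\end{cases}
\]
So, for large $n_0$ and $C$, we have $\norm G\le\eta^4S/24$ with probability at least $1/2$. Condition on such an $H$. The jump of the training data is then $\Delta'=(1-\eta)((1-\eta)\Delta-G)$.

In both cases the training entries are independent Bernoulli variables, with means at most $\rho$ that are constant on each block. The perturbation moves each mean by at most $\eta\rho$. Thus the training data have parameters
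\[\fv'\le\fv_k+\eta n\rho,\qquad(1-\eta)h\le h'\le h,\qquad(1-3\eta)S\le S'=\norm{\Delta'}\le S .\]
In particular $s\in[S'/2,2S']$. Since $\fv_k\le n\rho$ and $\eps=30\eta<1$,
\[h'S'^2\ge(1-7\eta)hS^2\ge(1-7\eta)(\fv_k+\eps n\rho)\ge\fv_k+16\eta n\rho\ge\fv'+15\eta n\rho .\]
If $h\ge\rho\log^5n$, case (i) of Proposition \ref{dir} applies. Otherwise case (ii) applies, by the last term of \eqref{cond}. So $y^\top\Delta'z\ge\eta^3S'/6$ with probability at least $n^{-C_\eta}$. This implies $y^\top\Delta z\ge\eta^3S/8$, which suffices in case (A). In case (B) it gives
\[y^\top(H\circ\Delta)z\ge\eta\,y^\top\Delta z-\norm G\ge\eta^4S/12 .\]
The claim is proved.

\emph{Step 4: some trial is good.} Let $f(\tilde A)$ be the conditional probability, given $\tilde A$, that the trial is good. It depends only on the entries with times in $(\tau_{k-1},\tau_{k+1}]$. For each of these, $\tilde A^{(t)}_{ij}$ has mean at most $\rho$, so its law is at most twice $\mathrm{Ber}(\rho/2)$. Hence the pairs $(A^{(t)}_{ij},\tilde A^{(t)}_{ij})$ satisfy the hypothesis of Lemma \ref{amp} with $\alpha=\eta/2$.

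Apply that lemma with $\pi=N_w^{-C_2}$ and $\delta'=N_w^{-3}$. Outside a set of data of probability $N_w^{-3}$, each trial is good with conditional probability at least $N_w^{-q(C_2+3)}$. Given the data, the trials are independent, and there are at least $N_w^B$ of them. Take $B\ge q(C_2+3)+2$. Then the probability that no trial is good is at most $N_w^{-3}+\exp(-N_w^2)\le2N_w^{-3}$.

\emph{Step 5: a good trial rejects.} Let $Y^0_{ij}=H_{ij}(y_iz_j+y_jz_i)$ be the weights before clipping. In a good trial,
\[\sum_{i<j}(Y^0_{ij})^2\le2,\qquad\sum_{i<j}Y^0_{ij}\Delta_{ij}\ge\gamma S .\]
Clipping at a level $\lambda$ changes a number $u$ by at most $u^2/(4\lambda)$. Since $|\Delta_{ij}|\le\rho$, clipping lowers the second sum by at most $\gamma s/2\le\gamma S/2$. The two tested blocks lie on opposite sides of $\tau_k$. Therefore
\[\sum_e\E Z_e\ge w\gamma S/2,\qquad\sum_e\E Z_e^2\le4w\rho .\]
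Put $\theta=\gamma S/(64\rho)$, so that $\theta|Z_e|\le1/32$. We use $e^{-u+u^2}\le1-u+4u^2$ for $|u|\le1/2$, together with \eqref{scale}, to get
\[\E\exp\Big(-\theta\sum_eZ_e+\theta^2\sum_eZ_e^2\Big)\le\exp\Big(-\frac{\theta w\gamma S}2+16\theta^2w\rho\Big)=\exp\Big(-\frac{\gamma^2wS^2}{256\rho}\Big)\le e^{-6x_w}.\]
If the trial does not reject, then $\sum_eZ_e\le(8x_w\sum_eZ_e^2)^{1/2}\le\theta\sum_eZ_e^2+2x_w/\theta$. By Markov's inequality this has probability at most $e^{-4x_w}$. So the probability that some good trial fails to reject is at most $2e^{-3x_w}\le N_w^{-3}$. Together with Step 4, the window $(w,b)$ is flagged with probability at least $1-3N_w^{-3}$.

\emph{Step 6: conclusion.} Different change points receive different windows in Step 2, and there are at most $T/w$ windows of scale $w$. Hence the exceptional events in Steps 1--5 have total probability at most
\[\sum_w\frac Tw\cdot3N_w^{-3}\le3(\delta/n)^3\sum_w(w/T)^2\le\delta,\]
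where the sums run over the powers of two up to $T$. Suppose that none of these events occurs. Then every flagged window contains a change point, which proves the first statement.

Let $k$ satisfy \eqref{cond}, and let $(w,b)$ be its window. This window is flagged, so some kept interval $\cI$ of scale at most $w$ meets $\cI(w,b)$. Both intervals have diameter at most $3(w-1)$. Thus all points of $\cI$ are within $6(w-1)$ of $\tau_k$. By \eqref{sep}, $\cI$ contains no change point other than $\tau_k$. Since it contains some change point, it contains $\tau_k$.

If $w=1$, then $\cI$ is a single point. If $w>1$, then $w<2C_1\rho\,x_{w/2}/S^2$ by minimality, and $w/2\ge\rho/S^2$ by \eqref{scale}. The diameter of $\cI$ is therefore at most
\[3w\le6C_1B\,\frac\rho{S^2}\log\frac{n|\cR|TS^2}{\rho\delta}.\]
This proves \eqref{rate}. The last assertion of the theorem follows because the returned intervals are disjoint. \qed

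\end{document}
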